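# Tradeoff Composition from the Composition of Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy profiles and tradeoff functions describe the same differential privacy guarantees in different coordinates. Glasserman, building on work of Tehranchi on option prices, showed that composing tradeoff functions amounts to taking the *T-convolution* of their privacy profiles. We give a simpler proof. We first write the T-convolution in a form with no division and no convention at zero. Both sides of the identity are then the upper envelope of one family of lines, and the proof takes three equalities. The same form shows that the T-convolution of two profiles is a profile. The argument covers all privacy profiles and uses no limiting argument or outside result.

## 1 Introduction

An $(\epsilon,\delta)$ guarantee of differential privacy (DP) bounds the probability of an event under one database by an affine function of its probability under a neighboring database. A privacy profile (Balle et al. (2020)) records the best intercept $\delta$ for each slope $e^\epsilon$. A tradeoff function (Dong et al. (2022)) records the error probabilities available to an attacker who tests one database against the other. Each $(\epsilon,\delta)$ guarantee places a line under the tradeoff function (Wasserman & Zhou (2010)), and the tradeoff function is the upper envelope of these lines (Dong et al. (2022)).

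Group privacy leads to the composition of tradeoff functions. The main result of Glasserman (n.d.), his Theorem 1, identifies the matching operation on profiles as the T-convolution. He proves it through a chain of eleven equalities involving nested convex conjugates. Tehranchi (2020) had introduced the operation for call prices and established the corresponding identity in that setting. His is the closest earlier work, and it gives the shortest earlier route we know. The identity is also related to general formulas for the conjugate of a composite function, as in Hiriart-Urruty (2006), which we do not use.

The aim of this paper is to reduce the theorem to the rule for composing two lines. That rule is not new. It is the step behind the standard group privacy bound (Vadhan (2017), Lemma 7.2.2), and the same combination of slopes and intercepts appears in Theorem 1.1 of Tehranchi (2020) and Proposition 6 of Glasserman. Writing a convolution as an infimum over factorizations is also a familiar device (Moreau (1970)). Our observation is that an infimum over factorizations subject to an *inequality* reproduces the T-convolution exactly, boundary convention included, and that the rest can be read from this form.

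The paper makes two contributions:

- We prove the composition identity by showing that its two sides are envelopes of the same lines.
- We use the same representation to prove directly that profiles are closed under T-convolution, so the theorem rests on no cited lemma.

The earlier arguments are already short, and the gain over Tehranchi's route is modest. Remark 1 states exactly what is saved.

Section 2 gives the definitions. Section 3 proves the theorem and relates the proof to group privacy. Section 4 concludes, and the closure property is verified in an appendix.

## 2 Preliminaries: Profiles, Tradeoff Functions, and T-Convolution

We follow Glasserman's definitions. Monotonicity is meant in the weak sense, and the variables $K,L,\eta$ range over $[0,\infty)$ unless we say otherwise.

**Definition 1.** *A privacy profile is a convex, decreasing function $\delta:[0,\infty)\to[0,1]$ with $\delta(0)=1$ and $\delta(K)\ge(1-K)^+$ for every $K$.*

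These are the functions of the form $\delta_{P,Q}(K)=\sup_A\{Q(A)-KP(A)\}$ for probability measures $P$ and $Q$ (Zhu et al. (2022), Lemma 9), with $K$ playing the role of $e^\epsilon$. Our proof needs only Definition 1.

**Definition 2.** *The tradeoff function associated with $\delta$ is*

$$T_\delta(\alpha)=\sup_{K}\{1-\delta(K)-K(1-\alpha)\},\quad 0\le\alpha\le1. \tag{1}$$

This is Glasserman's equation (20), $T_\delta(\alpha)=1+\delta^*(\alpha-1)$, with the conjugate written out. Every term in (1) is at most 1, and the term with $K=0$ is 0. Thus $T_\delta$ maps $[0,1]$ into itself, and any two such functions can be composed.

**Definition 3.** *(Tehranchi (2020), Glasserman) The T-convolution of privacy profiles $\delta_1$ and $\delta_2$ is*

$$\delta_1\bullet\delta_2(K)=\inf_{\eta}\{\delta_1(\eta)+\eta\,\delta_2(K/\eta)\}, \tag{2}$$

*where the second summand is read as $0$ when $\eta=0$.*

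## 3 Lines and Envelopes

### 3.1 A Product Form for the T-Convolution

We begin by removing the division from (2).

**Lemma 1.** *For privacy profiles $\delta_1,\delta_2$ and every $K\ge0$,*

$$\delta_1\bullet\delta_2(K)=\inf_{\eta,L:\ \eta L\le K}\{\delta_1(\eta)+\eta\,\delta_2(L)\}. \tag{3}$$

*Proof.* For $\eta>0$, the best $L$ is $K/\eta$, because $\delta_2$ is decreasing. For $\eta=0$, every $L$ gives $\delta_1(0)$, as in (2). $\square$

The next lemma, proved from (3) in Appendix A, ensures that $T_{\delta_1\bullet\delta_2}$ is the tradeoff function of a profile. It plays no other part in the argument.

**Lemma 2.** *The T-convolution of two privacy profiles is a privacy profile.*

### 3.2 The Composition Theorem

For $K\ge0$ and $d\in\mathbb R$, define the line

$$\ell_{K,d}(\alpha)=1-d-K(1-\alpha),\quad\alpha\in\mathbb R.$$

Then (1) says that $T_\delta=\sup_K\ell_{K,\delta(K)}$ on $[0,1]$. Since $1-\ell_{L,b}(\alpha)=b+L(1-\alpha)$, lines compose by the rule

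$$\ell_{\eta,a}\circ\ell_{L,b}=\ell_{\eta L,\;a+\eta b}. \tag{4}$$

**Theorem 1.** *(Glasserman) All privacy profiles $\delta_1,\delta_2$ satisfy $T_{\delta_1\bullet\delta_2}=T_{\delta_1}\circ T_{\delta_2}$.*

*Proof.* At every $\alpha\in[0,1]$,

$$T_{\delta_1\bullet\delta_2}
\;=\;\sup_{K,\eta,L:\ \eta L\le K}\ell_{K,\;\delta_1(\eta)+\eta\delta_2(L)}
\;=\;\sup_{\eta,L}\ \ell_{\eta,\delta_1(\eta)}\circ\ell_{L,\delta_2(L)}
\;=\;T_{\delta_1}\circ T_{\delta_2}.$$

The first equality inserts (3) into (1). For the second, the best $K$ is $\eta L$ because $\alpha\le1$, and then (4) applies. For the third, a line of nonnegative slope preserves suprema, so the supremum over $L$ is $\ell_{\eta,\delta_1(\eta)}(T_{\delta_2}(\alpha))$. The supremum of this over $\eta$ is $T_{\delta_1}(T_{\delta_2}(\alpha))$. $\square$

No regularity or symmetry of the profiles is assumed, and the endpoints $\alpha=0$ and $\alpha=1$ are included.

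**Example:** (Randomized response). Suppose a bit is reported truthfully with probability $p\in[1/2,1)$, and put $r=p/(1-p)$. The profile

$$\delta(K)=\max\{1-K,\ p-(1-p)K,\ 0\}$$

is piecewise linear, with corners at $K=1/r$ and $K=r$. Hence $T_\delta$ is the maximum of the two lines $\ell_{1/r,\,1-1/r}$ and $\ell_{r,0}$. By (4), their four composites are

$$\ell_{1/r^2,\,1-1/r^2},\qquad \ell_{1,\,1-1/r},\qquad \ell_{1,\,r-1},\qquad \ell_{r^2,\,0}.$$

The third is parallel to the second and no higher, so

$$T_{\delta\bullet\delta}(\alpha)=\max\{\alpha/r^2,\ \alpha-1+1/r,\ 1-r^2(1-\alpha)\}.$$

The infimum in (3) discards dominated lines in just this way.

**Remark 1.** For comparison, here is the direct calculation in Tehranchi's coordinates. It is our reconstruction from his definitions, not a quotation. Restrict $K$ and $\eta$ to positive values, including in (2), and put $S_\delta(x)=\inf_{K>0}\{\delta(K)+xK\}$. Then

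$$
\begin{aligned}
S_{\delta_1\bullet\delta_2}(x)
&=\inf_{K>0}\inf_{\eta>0}\{\delta_1(\eta)+\eta\delta_2(K/\eta)+xK\}\\
&=\inf_{\eta>0}\Big\{\delta_1(\eta)+\eta\inf_{K>0}\{\delta_2(K/\eta)+xK/\eta\}\Big\}\\
&=\inf_{\eta>0}\{\delta_1(\eta)+\eta S_{\delta_2}(x)\}\\
&=S_{\delta_1}(S_{\delta_2}(x)).
\end{aligned}
$$

To reach Theorem 1, one then restores the terms with $K=0$ and $\eta=0$ by taking limits, and reflects through $T_\delta(\alpha)=1-S_\delta(1-\alpha)$. Glasserman keeps these terms and substitutes $K'=\eta K$. That step is valid, but it needs a separate check at $\eta=0$, where the substitution is not invertible. For closure, he cites the convexity of perspective functions and of partial minima.

All three proofs ultimately reorder an extremum over two slopes, and we claim no new principle. Nor is our proof of the identity alone much shorter than the display above. The simplification is that Lemma 1 handles the rescaling and the boundary once, in two sentences, for both the identity and closure. After it, no change of variables, limit, reflection, or cited convexity result is needed.

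### 3.3 Group Privacy

The lines in the proof have a direct meaning for group privacy. Let $P,Q,R$ be probability measures on a common space. For any event $A$ and any $\eta,L$ with $\eta L\le K$, two applications of the definition of a profile give

$$R(A)\le\delta_{Q,R}(\eta)+\eta Q(A)\le\delta_{Q,R}(\eta)+\eta\,\delta_{P,Q}(L)+KP(A).$$

This is the usual chaining of two DP guarantees, and it combines slopes and intercepts as in (4). By (3), the T-convolution is the best bound that such chaining can give. In particular,

$$\delta_{P,R}\le\delta_{Q,R}\bullet\delta_{P,Q},$$

which is Glasserman's Proposition 4(i) without its assumption of mutual absolute continuity. Theorem 1 says that chaining all pairs of guarantees, slopes below 1 included, gives exactly the composition of the tradeoff functions.

## 4 Concluding Remarks

A tradeoff function is an envelope of increasing lines, so a composition of tradeoff functions is the envelope of the composed lines. In the product form (3), the T-convolution is a description of that same family of lines. This proves Glasserman's theorem for all privacy profiles. The product form also yields closure under T-convolution and the triangle inequality behind group privacy.

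## References

B. Balle, G. Barthe, and M. Gaboardi. Privacy profiles and amplification by subsampling. *Journal of Privacy and Confidentiality*, 10(1), 2020.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*, 84(1):3–37, 2022.

P. Glasserman. Privacy profiles under tradeoff composition. n.d. https://openreview.net/forum?id=gRvKjXWacu.

J.-B. Hiriart-Urruty. A note on the Legendre–Fenchel transform of convex composite functions. In *Nonsmooth Mechanics and Analysis*. Springer, 2006.

J.-J. Moreau. Inf-convolution, sous-additivité, convexité des fonctions numériques. *Journal de Mathématiques Pures et Appliquées*, 49:109–154, 1970.

M. R. Tehranchi. A Black–Scholes inequality: applications and generalisations. *Finance and Stochastics*, 24:1–38, 2020. arXiv:1701.03897.

S. Vadhan. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*. Springer, 2017.

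L. Wasserman and S. Zhou. A statistical framework for differential privacy. *Journal of the American Statistical Association*, 105(489):375–389, 2010.

Y. Zhu, J. Dong, and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. In *Proceedings of AISTATS*, 2022.

## A Omitted Proof from Section 3

*Proof of Lemma 2.* Write $\delta=\delta_1\bullet\delta_2$ and $d(\eta,L)=\delta_1(\eta)+\eta\delta_2(L)\ge0$. The constraint set in (3) grows with $K$, so $\delta$ is decreasing. This set contains $(0,0)$, where $d=1$, and throughout it

$$d(\eta,L)\ge(1-\eta)+\eta(1-L)=1-\eta L\ge1-K.$$

Hence $(1-K)^+\le\delta(K)\le1$, and in particular $\delta(0)=1$.

For convexity we use the reweighting from the standard proof that a perspective function is convex. Take weights $t_0,t_1\ge0$ summing to 1, and suppose $\eta_iL_i\le K_i$ for $i=0,1$. Put $\eta=t_0\eta_0+t_1\eta_1$. Choose weights $s_0,s_1\ge0$ summing to 1 with $\eta s_i=t_i\eta_i$; if $\eta=0$, any weights will do. Put $L=s_0L_0+s_1L_1$. Then $\eta L=\sum_it_i\eta_iL_i\le\sum_it_iK_i$, so (3) and the convexity of $\delta_1$ and $\delta_2$ give

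$$\delta\Big(\sum_it_iK_i\Big)\le d(\eta,L)\le\sum_it_i\delta_1(\eta_i)+\eta\sum_is_i\delta_2(L_i)=\sum_it_i\,d(\eta_i,L_i).$$

Taking the infimum over each pair $(\eta_i,L_i)$ turns the right side into $\sum_it_i\delta(K_i)$. $\square$
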